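# Delaunay-based derivative-free optimization via error codes: optimal evaluation counts for smooth nonconvex constraints whose values are not observed

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how many evaluations are needed to minimize a function globally over an $n$-dimensional box, subject to $m$ nonconvex constraints whose values cannot be observed. The objective and constraint functions have bounded gradients and Hessians, $n$ and $m$ are fixed, and no constraint qualification is imposed. The aim is a feasible point whose objective value is at most $\varepsilon$ above that of any point satisfying every constraint with margin $\varepsilon$. There are two main results. (1) If an infeasible evaluation returns only an *error code*, naming one arbitrarily chosen violated constraint, then $O(\varepsilon^{-n/2})$ evaluations suffice. This is the optimal order even when all values and derivatives are observed. It is attained by a rule that keeps one Delaunay uncertainty function per code, uses no function values to select points, and requires neither $\varepsilon$ nor the smoothness constants. (2) If the constraints are merged into pass/fail tests, all of whose outcomes are reported, and the largest test contains $\mu$ constraints, then the optimal order is $\varepsilon^{-(n+\min\{\mu-1,n\})/2}$, for deterministic and randomized algorithms alike. In particular, a single feasibility bit is as good as full information, in order of magnitude, when $m=1$, and it squares the number of evaluations when $m>n$.

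**Keywords** Global optimization · Hidden constraints · Delaunay triangulation · Evaluation complexity

## 1 Introduction

We study the problem

$$
\text{minimize } f(x)\quad\text{over}\quad \Omega=\{x\in\Omega_s \mid c_\ell(x)\le 0,\ \ell=1,\dots,m\},\qquad \Omega_s=[0,1]^n, \tag{1}
$$

in which $f$ and the $c_\ell$ are expensive and possibly nonconvex. They are taken from the class $\mathcal F_K$ of differentiable functions $u$ that satisfy

$$
\|\nabla u(x)\|\le K,\qquad |u(y)-u(x)-\nabla u(x)^T(y-x)|\le K\|y-x\|^2\qquad \forall x,y\in\Omega_s. \tag{2}
$$

Every $C^2$ function belongs to some $\mathcal F_K$. The feasible domain may be disconnected, thin, or even a single point, so a tolerance is needed. Put

$$
\Omega_\varepsilon=\{y\in\Omega_s\mid c_\ell(y)\le-\varepsilon,\ \ell=1,\dots,m\}.
$$

We call $x$ an *$\varepsilon$-solution* if $x\in\Omega$ and $f(x)\le f(y)+\varepsilon$ for all $y\in\Omega_\varepsilon$. An algorithm succeeds if it evaluates an $\varepsilon$-solution whenever $\Omega_\varepsilon\ne\emptyset$. Remark 2 explains how this criterion covers equality constraints and approximation of the true minimum.

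Alimo, Beyhaghi and Bewley [1] introduced the algorithm $\Delta$-DOGS($\Omega$) for (1). It interpolates the observed values of $f$ and of each $c_\ell$, and controls the interpolation errors with a Delaunay uncertainty function from [7]. They prove convergence without a constraint qualification, and they close by raising the case in which feasibility can only be computed in binary form.

That case is common. A mesh generator fails, a solver diverges, or a design is rejected, and no number is produced. Le Digabel and Wild [13] classify such constraints, and distinguish a bare failure from a failure with a flag that identifies its cause. We quantify this distinction by comparing three kinds of evaluation.

a. *Values.* An evaluation returns $f(x)$ and every $c_\ell(x)$.

b. *Error code.* An evaluation returns $f(x)$ if $x\in\Omega$. Otherwise it returns only one index $\ell$ with $c_\ell(x)>0$, which may be chosen adversarially.

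c. *Pass/fail tests.* The constraints are partitioned into groups $I_1,\dots,I_q$, the largest of size $\mu$. An evaluation reports, for each group, whether all of its constraints hold. It returns $f(x)$ only if $x\in\Omega$. Binary feasibility is the case $q=1$, $\mu=m$.

For $m\ge1$ and $0<\varepsilon\le K$, Theorems 2–4 give the optimal worst-case number of evaluations, up to factors that depend only on $n$ and $m$:

| Information | Number of evaluations |
|---|---|
| values | $(K/\varepsilon)^{n/2}$ (classical) |
| error code | $(K/\varepsilon)^{n/2}$ |
| pass/fail tests | $(K/\varepsilon)^{(n+\min\{\mu-1,\,n\})/2}$ |

The second line is the main result. When $m\ge n$, the $\varepsilon$-solutions can lie in a ball of radius $O(\varepsilon)$, so a space-filling design needs of order $\varepsilon^{-n}$ points. With values, such a ball can be located by interpolation. With codes there is nothing to interpolate, and an infeasible evaluation does not even reveal one constraint that is satisfied. We show that the geometry of the datapoints is nevertheless enough, without even a logarithmic loss.

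Earlier work falls into three groups. The first develops methods for evaluations that fail. It includes the extreme barrier in direct search [2], Gaussian process methods [4, 10, 16], and variants of DIRECT [19]. The guarantees known to us for these methods are asymptotic. The index method [20] uses the index of the first violated constraint, but also its value.

The second group concerns complexity when values are observed. The order $\varepsilon^{-n/2}$ for functions with bounded Hessians is classical [14, 15]. Instance-dependent bounds for certified Lipschitz optimization are given in [3, 21].

The third group is the closest to the error code model, but is restricted to linear or convex structure. Bei, Chen and Zhang [5] solve linear programs given only the index of a violated constraint, working with the convex hulls of the points that received each index. Goldberg and Marmolejo-Cossío [9] learn convex partitions from labels. We know of no earlier determination of the last two lines of the table.

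Section 2 presents the algorithm for error codes, and Section 3 proves its rate of convergence. Section 4 treats pass/fail tests, Section 5 gives the lower bounds, and Section 6 concludes. Throughout, $C$ denotes a positive constant that depends only on $n$ and $m$ and may change from line to line.

## 2 Optimization algorithm

### 2.1 Preliminary definitions

For each $n$, fix a simplex that contains every point within distance one of $\Omega_s$. Let $V$ be its vertex set and $D$ its diameter. The points of $V$ are at distance at least one from $\Omega_s$, and they are never evaluated.

**Definition 1** Let $S$ be the union of $V$ and a finite subset of $\Omega_s$. For $x\in\operatorname{conv}V$, the *uncertainty function* of $S$ is

$$
e(x;S)=\min\Big\{\sum_{v\in S}\lambda_v\|v-x\|^2\ \Big|\ \lambda_v\ge0,\ \sum_v\lambda_v=1,\ \sum_v\lambda_vv=x\Big\}. \tag{3}
$$

This is the function used in [1, 7], in the variational form of Rajan [17]. Indeed, let $x$ lie in a Delaunay simplex of $S$ with circumcenter $z$ and circumradius $R$. The sum in (3) equals $\sum_v\lambda_v\|v-z\|^2-\|x-z\|^2$. This is at least $R^2-\|x-z\|^2$, with equality for the barycentric coordinates of $x$ in that simplex.

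We use three properties of $e=e(\cdot\,;S)$.

**Property 1** *We have $0\le e\le D^2$. The function $e$ vanishes exactly on $S$, and it does not increase when points are added to $S$.*

**Property 2** *The function $e(x)+\|x\|^2$ is convex on $\operatorname{conv}V$.*

**Property 3** *For each $x\in\Omega_s$ there is a vector $g$ with $\|g\|\le D^2+1$ such that*

$$
e(y)\ge e(x)+g^T(y-x)-\|y-x\|^2\qquad\forall y\in\operatorname{conv}V. \tag{4}
$$

Property 1 is immediate. Property 2 holds because $e(x)+\|x\|^2$ is the value of a linear program, $\min\sum_v\lambda_v\|v\|^2$, whose right-hand side is affine in $x$. A subgradient of this convex function gives (4). If $g\neq0$, taking $y=x+g/\|g\|$ in (4) bounds $\|g\|$.

### 2.2 A Delaunay-based algorithm for error codes

Feasible points are assigned the code $0$, so there are $m+1$ codes. Define

$$
\alpha=\frac1{6(n+m+1)},\qquad \gamma=1-(8/9)^\alpha,\qquad \tau=\tfrac12\,\gamma D^{-2\alpha}.
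$$

**Algorithm 1** Scheme for solving (1) from error codes

1. Set $k=0$ and $S^0_\ell=V$ for $\ell=0,\dots,m$.
2. Let $e^k_\ell=e(\cdot\,;S^k_\ell)$, and form the search function
$$
s^k(x)=\sum_{\ell=0}^m e^k_\ell(x)^{-\alpha}, \tag{5}
$$
with $0^{-\alpha}=+\infty$.
3. Choose $x_k\in\Omega_s$ with $s^k(x_k)\le\inf_{\Omega_s}s^k+\tau$.
4. Evaluate $x_k$, and let $\ell_k$ be its code. Add $x_k$ to the set with index $\ell_k$, leaving the other sets unchanged. Increase $k$ by one and return to step 2.

At any time, the recommended point is the best feasible point evaluated so far.

**Remark 1** The search function is an inverse barrier [8] built from $m+1$ uncertainty functions. Values of $f$ are used only to select the recommendation. Step 3 has a fixed tolerance, and $s^k(x)$ can be computed from the linear programs (3) without storing a triangulation.

## 3 Convergence analysis

The progress of Algorithm 1 is measured by

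$$
\rho_k=\max_{x\in\Omega_s}\ \min_{0\le\ell\le m}e^k_\ell(x).
$$

We first prove that $\rho_k\le Ck^{-2/n}$ for *every* sequence of codes. This statement is purely geometric, and the functions $f$ and $c_\ell$ enter only in Section 3.3.

### 3.1 Two lemmas on polytopes

The first lemma is a version, with a vertex count, of a result of Hillestad and Jacobsen [11] on reverse convex programs.

**Lemma 1** *Let $Q\subset\mathbb R^n$ be a cube, and let $u_1,\dots,u_m$ be finite convex functions on a neighborhood of $Q$. If $Z=\{x\in Q\mid u_i(x)\ge0\ \forall i\}$ is nonempty, then $\operatorname{conv}Z$ is a polytope with at most $\nu=2^{m+2n}$ vertices.*

*Proof* Write the $2n$ bounds that define $Q$ as further affine constraints $u_i\ge0$. The set $Z$ is compact. Let $x$ be an exposed point of $\operatorname{conv}Z$. Then $x\in Z$, and $x$ is the unique minimizer over $Z$ of some linear function $w^Ty$.

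Let $I=\{i\mid u_i(x)=0\}$, and choose a subgradient $g_i$ of $u_i$ at $x$ for each $i\in I$. If $g_i^Tp\ge0$ for all $i\in I$, then $x+tp\in Z$ for small $t>0$, and hence $w^Tp\ge0$. By Farkas' lemma, $w$ is a nonnegative combination of the $g_i$.

Suppose that $x'\in Z$ has the same active set $I$. Then $g_i^T(x'-x)\le u_i(x')-u_i(x)=0$ for $i\in I$. Thus $w^Tx'\le w^Tx$, which forces $x'=x$. Distinct exposed points therefore have distinct active sets, so there are at most $\nu$ of them. Finally, a compact convex set is the closed convex hull of its exposed points (Straszewicz's theorem; see [18, Section 18]). □

**Lemma 2** *Let $P$ be a polytope with at most $\nu$ vertices, let $x_1,\dots,x_N\in P$, and let $M\geq1$. Suppose there are affine functions $b_k$ with $0\le b_k\le M$ on $P$, $b_k(x_k)=1$, and $b_k(x_j)>3$ for $j<k$. Then $N\le(3+\log_2(\nu M))^\nu$.*

*Proof* Write $x_k=\sum_i\lambda_{ki}v_i$ as a convex combination of the vertices, and put $\theta=1/(\nu M)$. Label $x_k$ by the integers $\lfloor\log_2(\lambda_{ki}+\theta)\rfloor$, each of which takes at most $3+\log_2(\nu M)$ values. If $j<k$ had the same label, then $\lambda_{ji}\le2\lambda_{ki}+\theta$ for every $i$. Since $0\le b_k(v_i)\le M$, this would give $b_k(x_j)\le2b_k(x_k)+\theta\nu M=3$. □

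### 3.2 Decay of the uncertainty

**Lemma 3** *For any sequence of codes and any $0<\delta\le D^2$, at most $C\delta^{-n/2}$ iterations of Algorithm 1 satisfy*

$$
e^k_\ell(x_k)\ge\delta\qquad\text{for all }\ell=0,\dots,m. \tag{6}
$$

*Proof* It suffices to bound the size of an arbitrary finite set of iterations satisfying (6). We divide this set into classes. Within a class, the datapoints will turn out either to be well separated, or to lie in thin layers where Lemmas 1 and 2 apply.

*Step 1: classes.* For an iteration $k$, put $w_{k\ell}=(\delta/e^k_\ell(x_k))^\alpha\in(0,1]$. Let $B\in\{1,2,4,\dots\}$ be determined by

$$
B\delta\le e^k_{\ell_k}(x_k)<2B\delta,\qquad\text{and put}\qquad \eta=\frac{\gamma\,(2B)^{-\alpha}}{6(m+1)}\le\frac18 .
$$

Two iterations belong to the same class if they have the same code $\ell_k$, the same $B$, and the same integers $\lfloor w_{k\ell}/\eta\rfloor$ for all $\ell$. For each $B$, there are at most $CB^{\alpha(m+1)}$ classes.

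Fix a class $J$, with code $\ell^*$ and first iteration $k_0$. Define

$$
E_\ell=e^{k_0}_\ell,\qquad r_\ell=\min_{k\in J}e^k_\ell(x_k),\qquad r=r_{\ell^*},
$$

$$
Z=\{y\in\Omega_s\mid E_\ell(y)\ge(1-\eta)r_\ell\ \ \forall\ell\ne\ell^*\}.
$$

Then $r_\ell\ge\delta$, $B\delta\le r<2B\delta$, and $r\le D^2$. By Property 1, $E_\ell(x_k)\ge r_\ell$ for all $k\in J$ and all $\ell$. In particular, every datapoint of the class lies in $Z$.

*Step 2: the choice of $x_{k_0}$.* We claim that

$$
E_{\ell^*}(y)\le\tfrac98\,r\qquad\forall y\in Z. \tag{7}
$$

Put $W_\ell=(\delta/r_\ell)^\alpha\le1$. By the definition of a class, $W_\ell\le w_{k_0\ell}+\eta$. If (7) failed at $y$, then the inequality $(1-\eta)^{-\alpha}\le1+2\eta$ would give

$$
\delta^\alpha s^{k_0}(y)<\sum_{\ell\ne\ell^*}(1+2\eta)W_\ell+(1-\gamma)W_{\ell^*}\le\delta^\alpha s^{k_0}(x_{k_0})+3(m+1)\eta-\gamma W_{\ell^*}.
$$

Since $W_{\ell^*}\ge(2B)^{-\alpha}$, we have $3(m+1)\eta\le\gamma W_{\ell^*}/2$. Since $r\le D^2$, we have $\gamma W_{\ell^*}/2\ge\delta^\alpha\tau$. Hence $s^{k_0}(y)<s^{k_0}(x_{k_0})-\tau$, contrary to step 3 of the algorithm. This proves (7).

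For $k\in J$, let $g_k$ be the vector given by Property 3 for $e^k_{\ell^*}$ at $x_k$. Then

$$
E_{\ell^*}(y)\ge e^k_{\ell^*}(y)\ge r+g_k^T(y-x_k)-\|y-x_k\|^2 .
$$

The function $e^k_{\ell^*}$ vanishes at the earlier datapoints of the class. Using this fact and (7), we obtain

$$
g_k^T(x_j-x_k)-\|x_j-x_k\|^2\le-r\qquad\text{for } j\in J,\ j<k, \tag{8}
$$

$$
g_k^T(y-x_k)-\|y-x_k\|^2\le r/8\qquad\text{for } y\in Z. \tag{9}
$$

Note that (9) applies to all datapoints of the class, including later ones.

*Step 3: small slopes.* Put $A_0=B^{1/3}$, and consider the $k\in J$ with $\|g_k\|\le A_0\sqrt r$. By (8), their datapoints have mutual distances at least $\sqrt r/(2A_0)\ge B^{1/6}\sqrt\delta/2$. Since $B^{1/6}\sqrt\delta\le D$, a volume comparison bounds their number by

$$
C\,(B^{1/6}\sqrt\delta)^{-n}\le C\,B^{-1/6}\delta^{-n/2}. \tag{10}
$$

Divide the remaining iterations of $J$ into subclasses $J(A,u)$. Here $A\in\{A_0,2A_0,4A_0,\dots\}$, $u$ is one of the $2n$ signed coordinate vectors, and each $k\in J(A,u)$ satisfies

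$$
A\sqrt r<\|g_k\|\le2A\sqrt r,\qquad g_k^Tu\ge\|g_k\|/\sqrt n .
$$

Divide $\Omega_s$ into closed cubes of side $h=1/\lceil\sqrt{n/(\eta\delta)}\,\rceil$. Then

$$
nh^2\le\eta\delta\le r/8,\qquad h^{-n}\le CB^{\alpha n/2}\delta^{-n/2}. \tag{11}
$$

*Step 4: a subclass meets few cubes.* Fix a nonempty subclass and a column of cubes parallel to $u$. Let $x_k$ and $x_j$ be datapoints of the subclass in this column, and suppose that $t=u^T(x_j-x_k)$ satisfies

$$
0\le t\le T:=A\sqrt r/(2\sqrt n).
$$

The component of $x_j-x_k$ orthogonal to $u$ has length at most $\sqrt n\,h$. Therefore

$$
g_k^T(x_j-x_k)\ge\frac{t\|g_k\|}{\sqrt n}-\|g_k\|\sqrt n\,h,\qquad \|x_j-x_k\|^2\le\frac{t\|g_k\|}{2\sqrt n}+\frac r8 .
$$

Substituting these bounds in (9) gives $t\le2nh+\sqrt{nr}/A$. Thus, within any portion of the column of length $T$, the datapoints of the subclass meet at most $C(1+\sqrt r/(Ah))$ cubes.

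By Property 3, $A\sqrt r\le D^2+1$, so the column is covered by at most $C/(A\sqrt r)$ such portions. There are $h^{1-n}$ columns, and $h\le\sqrt r$. The subclass therefore meets at most

$$
C\,h^{1-n}\,\frac1{A\sqrt r}\Big(1+\frac{\sqrt r}{Ah}\Big)\le\frac{C\,h^{-n}}{A} \tag{12}
$$

cubes.

*Step 5: each cube holds few datapoints of a subclass.* Let $Q$ be one of these cubes, with center $o$, and put

$$
Z_Q=\{y\in Q\mid E_\ell(y)+\|y-o\|^2\ge r_\ell\ \ \forall\ell\ne\ell^*\}.
$$

This set contains all datapoints of the class that lie in $Q$. By (11), it is contained in $Z$. By Property 2 and Lemma 1, $P=\operatorname{conv}Z_Q$ is a polytope with at most $\nu$ vertices.

For $k\in J(A,u)$ with $x_k\in Q$, define

$$
b_k(y)=1-\frac4r\,g_k^T(y-x_k).
$$

Then $b_k(x_k)=1$. By (9) and (11), $b_k\ge0$ on $Z_Q$, and hence on $P$. By (11), $b_k\le4A$ on $Q$. By (8) and (11), $b_k(x_j)\ge9/2$ at every earlier datapoint of the subclass in $Q$. Lemma 2 shows that $Q$ holds at most

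$$
(3+\log_2(4\nu A))^\nu\le CA^{1/2}
$$

datapoints of the subclass.

*Step 6: summation.* By (12) and Step 5, $|J(A,u)|\le Ch^{-n}A^{-1/2}$. Summing over $A\ge B^{1/3}$ and $u$, and using (10) and (11), we find

$$
|J|\le CB^{\alpha n/2-1/6}\,\delta^{-n/2}.
$$

The total over all classes is at most

$$
C\delta^{-n/2}\sum_{B=1,2,4,\dots}B^{\alpha(m+1+n/2)-1/6}.
$$

The exponent of $B$ is negative by the choice of $\alpha$, so the series converges. □

**Theorem 1** *For every sequence of codes in $\{0,\dots,m\}$, Algorithm 1 satisfies $\rho_k\le Ck^{-2/n}$ for all $k\ge1$.*

*Proof* Let $x$ attain the maximum in the definition of $\rho_k$, and note that $0<\rho_k\le D^2$. For $j<k$, Property 1 gives $s^j(x)\le(m+1)\rho_k^{-\alpha}$. Also, $\tau\le\rho_k^{-\alpha}$. Hence $s^j(x_j)\le(m+2)\rho_k^{-\alpha}$.

Each of the first $k$ iterations thus satisfies (6) with $\delta=(m+2)^{-1/\alpha}\rho_k$. Lemma 3 gives $k\le C\rho_k^{-n/2}$. □

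### 3.3 Rate of convergence

**Lemma 4** *Let $u\in\mathcal F_K$ and $y\in\Omega_s$, and suppose that $2K\,e(y;S)<\varepsilon\le K$. Then some $v\in S\setminus V$ satisfies $u(v)<u(y)+\varepsilon$.*

*Proof* Suppose not, and put $\phi(v)=\nabla u(y)^T(v-y)+2K\|v-y\|^2$. By (2), $\phi\ge\varepsilon$ on $S\setminus V$. For $v\in V$ we have $\|v-y\|\ge1$, so $\phi(v)\ge K\|v-y\|^2\ge\varepsilon$. Averaging $\phi$ with the optimal weights in (3) gives $2K\,e(y;S)\ge\varepsilon$, a contradiction. □

**Theorem 2** *Let $f,c_1,\dots,c_m\in\mathcal F_K$ and $0<\varepsilon\le K$, and suppose that each infeasible evaluation returns the index of some violated constraint. If $\Omega_\varepsilon\ne\emptyset$, then the point recommended by Algorithm 1 is an $\varepsilon$-solution whenever $2K\rho_k<\varepsilon$. This inequality holds for all $k\ge C(K/\varepsilon)^{n/2}$.*

*Proof* Let $y\in\Omega_\varepsilon$, and choose $\ell$ with $e^k_\ell(y)\le\rho_k$. If $\ell\ge1$, Lemma 4 gives a datapoint $v$ with code $\ell$ and $c_\ell(v)<c_\ell(y)+\varepsilon\le0$. This is impossible, so $\ell=0$. Lemma 4 then gives a feasible datapoint $v$ with $f(v)<f(y)+\varepsilon$. The last assertion follows from Theorem 1. □

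Only the upper bound on the Taylor remainder in (2) was used. Also, the selection of datapoints never uses $f$, so a single run contains an $\varepsilon$-solution for every objective in $\mathcal F_K$ simultaneously.

**Remark 2** Let $x^*$ be a global minimizer of (1). Theorem 2 has the following consequences.

a. *The true minimum.* Suppose that some $x^\circ\in\Omega_s$ satisfies $\nabla c_\ell(x^*)^T(x^\circ-x^*)<0$ for all constraints active at $x^*$. For small $\varepsilon$, a step of length $O(\varepsilon)$ from $x^*$ toward $x^\circ$ reaches $\Omega_\varepsilon$. The recommended points are therefore eventually feasible, with objective value $f(x^*)+O(k^{-2/n})$. Here the constant depends on the problem.

b. *Equality and degenerate constraints.* Suppose that the simulation reports code $\ell$ only when $c_\ell(x)>\varepsilon$, and accepts $x$ when there is no such $\ell$. Apply Theorem 2 to the functions $c_\ell-\varepsilon$. Within $C(K/\varepsilon)^{n/2}$ evaluations it gives a point with $f(x)\le f(x^*)+\varepsilon$ and $c_\ell(x)\le\varepsilon$ for all $\ell$. These are the residuals considered in [1], and no qualification is needed.

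**Remark 3** Let $u_0,\dots,u_m\in\mathcal F_K$ and $U=\max_\ell u_\ell$, and let the code of $x$ be any index attaining this maximum. Apply Lemma 4 at a minimizer of $U$. For $0<\varepsilon\le K$, one of the first $C(K/\varepsilon)^{n/2}$ datapoints satisfies $U(x)<\min U+\varepsilon$. Taking $u_0=f-y_0$ and $u_\ell=c_\ell$ covers the formulation of [1] with a target value $y_0$.

**Remark 4** Step 3 of Algorithm 1 yields the computable bound

$$
\rho_k\le\Big(\frac{m+1}{s^k(x_k)-\tau}\Big)^{1/\alpha}.
$$

The right-hand side is at most $C\rho_k$, because $s^k(x_k)\ge\rho_k^{-\alpha}\ge2\tau$. If $K$ is known, the algorithm can therefore be stopped with a certificate after $C(K/\varepsilon)^{n/2}$ evaluations. If no feasible point has been found by then, $\Omega_\varepsilon$ is empty.

## 4 The case of pass/fail tests

When several constraints share a test, a failure no longer identifies a smooth function, and the argument above does not apply. In this section we put

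$$
d=\min\{\mu-1,\,n\}.
$$

The method first finds, for each test separately, a point that passes it with some margin. It then moves from these points to a solution by continuation.

### 4.1 Continuation with membership queries

The following lemma uses simplices of maximal volume to round a convex set, a device due to Lenstra [12]. Recall that if $\sigma$ has maximal volume among the simplices spanned by a finite set, then every point of that set has barycentric coordinates in $[-1,1]$ with respect to $\sigma$. The reason is that exchanging a vertex for a point multiplies the volume by the absolute value of the corresponding coordinate.

**Lemma 5** *Let $Q\subset\mathbb R^n$ be a cube, and let $G_0,\dots,G_R$ be subsets of $Q$. Suppose there are a point $y$ and convex sets $M_i,H_i$ with $y\in M_i\subset G_i\subset H_i\subset Q$, $M_0=Q$, and*

$$
\tfrac14H_i+\tfrac34M_i\subset G_i,\qquad \tfrac14H_i+\tfrac34y\subset M_{i+1}\qquad(0\le i<R). \tag{13}
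$$

*Then a deterministic procedure, which is given only $Q$ and $R$, finds a point of $G_R$ using at most $C(R+1)$ membership queries to the sets $G_i$.*

*Proof* At stage $i$, the procedure holds a finite list of points of $G_i$. We show by induction that this list spans $\mathbb R^n$ affinely and includes a point of $M_i$. The initial list consists of the vertices of $Q$.

Let $\sigma$ be a simplex of maximal volume spanned by the list, and let $\lambda(x)\in\mathbb R^{n+1}$ denote barycentric coordinates with respect to $\sigma$. Put $L=4(n+1)$ and

$$
\Pi=\{x\in Q\mid L\lambda(x)\in\mathbb Z^{n+1},\ \|\lambda(x)\|_\infty\le4\}.
$$

This set has at most $C$ points. Query each of them for membership in $G_i$. If some member has $\|\lambda(x)\|_\infty\ge2$, add it to the list and repeat; the maximal volume at least doubles. Otherwise, end the stage and take $\Pi\cap G_{i+1}$ as the next list.

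We need one observation. If $w\in Q$ and $\|\lambda(w)\|_\infty\le4$, then $\frac14\sigma+\frac34w$ contains $n+1$ points of $\Pi$ that span a translate of $\sigma/L$. Indeed, this simplex is defined by the inequalities $\lambda_a\ge\frac34\lambda_a(w)$, whose right-hand sides sum to $3/4$. Round each right-hand side up to a multiple of $1/L$. The sum increases by less than $1/4$, so it is now at most $1-1/L$. This proves the observation.

We claim that $\|\lamb(y)\|_\infty\le4$ at the end of a stage. If not, consider the segment from $y$ to a listed point of $M_i$. It contains a point $w\in M_i$ with $\|\lambda(w)\|_\infty=4$. Since $\sigma\subset H_i$, the first inclusion in (13) puts $\frac14\sigma+\frac34w$ inside $G_i$. Every point of this simplex has $\|\lambda\|_\infty\ge3-\frac14$, and by the observation one of them belongs to $\Pi$. The stage would therefore not have ended.

Now apply the observation to $y$. By the second inclusion in (13), the next list contains $n+1$ points of $M_{i+1}$ spanning a translate of $\sigma/L$. This completes the induction.

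The maximal volume starts at no less than $\operatorname{vol}(Q)/n!$ and never exceeds $\operatorname{vol}(Q)$. It falls by a factor of at most $L^n$ between stages. The total number of doublings is thus at most $\log_2n!+Rn\log_2L$, which proves the bound. □

When the hypotheses of Lemma 5 do not hold, we stop the procedure and declare failure if it exceeds this query bound, or if a list fails to span $\mathbb R^n$. Any point that it does return is a verified member of $G_R$.

### 4.2 The algorithm and its analysis

Dividing all functions by $K$, we may assume that $K=1$ and $\varepsilon\le1$. Put $\beta=\varepsilon/(4(n+1))$ and $\zeta=\beta/8$. Divide $\Omega_s$ into cubes of side $h=1/\lceil\sqrt{n/\zeta}\,\rceil$.

**Algorithm 2** Scheme for solving (1) from pass/fail tests, when $\mu\ge2$

Carry out the following steps in each cube $Q$, and return the best feasible point evaluated.

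1. Evaluate a set of at most $C\varepsilon^{-d/2}$ points of $Q$ that comes within $\varepsilon/2$ of every point of every $d$-dimensional face of $Q$. If some test is never passed, leave $Q$. Otherwise, for each test $j$, consider the points that pass it. Take a simplex of maximal volume spanned by them, within their affine hull, and let $z_j$ be its barycenter.
2. For $\omega\ge0$, define
$$
G(\omega)=\Big\{x\in Q\ \Big|\ \frac{x+\omega z_j}{1+\omega}\text{ passes test }j,\ \ j=1,\dots,q\Big\}.
$$
Apply Lemma 5 to the sequence $G(2/\beta),G(1/\beta),\dots,G(\omega_*),G(0)$, in which $\omega$ is halved until it reaches a value $\omega_*\le\beta$. On failure, leave $Q$. Otherwise a feasible point $\hat x$ is obtained. Set $t^-=f(\hat x)-1$ and $t^+=f(\hat x)$.
3. Define $G'(t)=\{x\in Q\cap\Omega\mid f(x)\le t\}$. While $t^+-t^->\varepsilon/2$, do the following. Put $t=(t^-+t^+)/2$. Apply Lemma 5 to the sequence of step 2 followed by $G'(t+1),G'(t+\frac12),\dots,G'(t+\xi_*)$, in which the increment is halved until it reaches a value $\xi_*\le\varepsilon/4$. Set $t^+=t$ if a point is returned, and $t^-=t$ otherwise.

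**Theorem 3** *Let $f,c_1,\dots,c_m\in\mathcal F_K$ and $0<\varepsilon\le K$, with $K$ and $\varepsilon$ known. Suppose that each evaluation reports the outcomes of all tests, each of which contains at most $\mu$ constraints, and reports $f$ at feasible points. If $\Omega_\varepsilon\neq\emptyset$, then a deterministic algorithm finds an $\varepsilon$-solution with at most $C(K/\varepsilon)^{(n+d)/2}$ evaluations.*

*Proof* If $\mu=1$, any failed test supplies an error code, and Theorem 2 applies. Let $\mu\ge2$ and $K=1$, and use Algorithm 2.

A membership query costs at most $q\le m$ evaluations. Each sequence has length at most $C\log(2/\varepsilon)$, and the number of bisection steps has the same bound. A cube therefore costs at most

$$
C\big(\varepsilon^{-d/2}+\log^2(2/\varepsilon)\big)\le C\varepsilon^{-d/2}
$$

evaluations, since $d\ge1$. There are at most $C\varepsilon^{-n/2}$ cubes, which gives the count.

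It remains to prove that the algorithm succeeds. Let $y$ minimize $f$ over $\Omega_\varepsilon$, and let $Q$ be a cube containing $y$. Let $a_0,a_1,\dots,a_m$ be the first-order Taylor polynomials of $f,c_1,\dots,c_m$ at $y$. Their slopes are at most one, and their errors on $Q$ are at most $nh^2\le\zeta$. Also, $Q$ has diameter at most one.

*Step 1 of the algorithm.* Fix a test $j$. Consider the linear program that minimizes $\theta$ subject to $x\in Q$ and $a_\ell(x)\le\theta$ for $\ell\in I_j$. Its value is at most $-\varepsilon$. At an optimal vertex, $n+1$ independent constraints are active, and at least $n+1-\mu$ of them are bounds of $Q$. The optimal $x$ therefore lies in a $d$-dimensional face. Hence some evaluated point $x'$ satisfies $a_\ell(x')\le-\varepsilon/2$ for all $\ell\in I_j$, and it passes test $j$.

For $\ell\in I_j$, the affine function $\zeta-a_\ell$ is nonnegative at all points of $Q$ that pass this test, and it is at least $\varepsilon/2$ at $x'$. The barycentric coordinates of $x'$ in the chosen simplex are at most one. Thus the values of $\zeta-a_\ell$ at the vertices sum to at least $\varepsilon/2$, and its value at $z_j$ is at least $\varepsilon/(2(n+1))=2\beta$. Consequently,

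$$
a_\ell(z_j)\le-\beta\qquad(\ell\in I_j). \tag{14}
$$

*The hypotheses of Lemma 5.* Suppose that $t\ge f(y)+\varepsilon/4$, so that $a_0(y)-t\le-\beta$. Associate with $G(\omega)$ and with $G'(t+\xi)$, respectively, the convex functions

$$
\psi=\max_j\max_{\ell\in I_j}\frac{a_\ell+\omega a_\ell(z_j)}{1+\omega},\qquad \psi=\max\{a_0-t-\xi,\ a_1,\dots,a_m\}.
$$

In either case $\psi(y)\le-\beta$, and the associated set lies between $\{\psi\le-\zeta\}$ and $\{\psi\le\zeta\}$ in $Q$. Take

$$
M=\{x\in Q\mid\psi(x)\le-\beta/4\},\qquad H=\{x\in Q\mid\psi(x)\le\zeta\}.
$$

The first inclusion in (13) holds because $\zeta/4-3\beta/16\le-\zeta$. For the first set of the sequence, $\omega=2/\beta$. There, (14) and the bound $a_\ell\le1$ on $Q$ give $a_\ell+\omega a_\ell(z_j)\le-1\le-(1+\omega)\beta/4$. Hence $M_0=Q$.

For the second inclusion, let $x\in H$ and $\tilde x=\frac14x+\frac34y$. There are four kinds of transition.

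a. From $G(\omega)$ to $G(\omega/2)$. For $\ell\in I_j$, we have $a_\ell(x)+\omega a_\ell(z_j)\le(1+\omega)\zeta$. By (14),
$$
a_\ell(\tilde x)+\frac\omega2a_\ell(z_j)\le\frac{(1+\omega)\zeta}4-\frac{\omega\beta}4-\frac{3\beta}4\le-\Big(1+\frac\omega2\Big)\frac\beta4 .
$$

b. From $G(\omega_*)$ to $G(0)$. Since $|a_\ell(x)-a_\ell(z_j)|\le1$, we have $a_\ell(x)\le\zeta+\omega_*\le\zeta+\beta$. Thus $a_\ell(\tilde x)\le(\zeta+\beta)/4-3\beta/4\le-\beta/4$.

c. From $G(0)$ to $G'(t+1)$. For $\ell\ge1$, we have $a_\ell(\tilde x)\le\zeta/4-3\beta/4\le-\beta/4$. Also, $a_0(\tilde x)-t-1\le a_0(y)-t\le-\beta$.

d. From $G'(t+\xi)$ to $G'(t+\xi/2)$. The constraints are treated as in (c), and
$$
a_0(\tilde x)-t\le(\xi+\zeta)/4-3\beta/4\le\xi/2-\beta/4 .
$$

Thus Lemma 5 applies. Step 2 of the algorithm, which does not involve $t$, succeeds in $Q$. So does every run in step 3 with $t\ge f(y)+\varepsilon/4$.

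*The bisection.* Throughout step 3, we have $t^-<f(y)+\varepsilon/4$, and a feasible point with $f\le t^++\varepsilon/4$ has been evaluated. Both statements hold initially, since $|f(\hat x)-f(y)|\le1$, and each run preserves them. At termination $t^+\le t^-+\varepsilon/2$, so that feasible point satisfies $f<f(y)+\varepsilon$. □

## 5 Lower bounds

### 5.1 Optimality of the exponents

**Theorem 4** *Let $0<\varepsilon\le K$. Consider a possibly randomized algorithm that makes at most $N$ evaluations. Suppose that it evaluates an $\varepsilon$-solution with probability at least $1/2$ on every problem with functions in $\mathcal F_K$ and $\Omega_\varepsilon\neq\emptyset$.*

a. *Even if all values and derivatives are observed, $N\ge C^{-1}(K/\varepsilon)^{n/2}$.*

b. *If only pass/fail tests are observed, together with $f$, and the largest test contains $\mu$ constraints, then $N\ge C^{-1}(K/\varepsilon)^{(n+\min\{\mu-1,n\})/2}$.*

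c. *If all evaluation points are chosen in advance, then $N\ge C^{-1}(K/\varepsilon)^{(n+\min\{m,n\})/2}$.*

*Parts (b) and (c) hold even if all functions are known to be polynomials of degree at most two.*

*Proof* Take $K=1$. In each case we construct a problem for every $y\in\Omega_s$, with $y\in\Omega_\varepsilon$ and with all $\varepsilon$-solutions in $y+W$, for a fixed set $W$.

In (a) and (b), an evaluation outside $y+W$ returns an answer that does not depend on $y$. Fix the random choices of the algorithm. Until it hits $y+W$, it follows a sequence of points that is independent of $y$. In (c) this independence holds by assumption. If $y$ is uniform in $\Omega_s$, the probability of success is therefore at most $N\operatorname{vol}(W)$, and so $N\ge1/(2\operatorname{vol}W)$.

(a) This is the classical construction [14, 15]. Let $\varphi$ be a smooth function supported in the unit ball, with $\varphi(0)=1$. Take $c_\ell\equiv-1$ and

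$$
f(x)=-2\varepsilon\,\varphi\big((x-y)/(C_0\sqrt\varepsilon)\big).
$$

For a sufficiently large $C_0=C_0(n)$, we have $f\in\mathcal F_1$. The set $W$ is the ball of radius $C_0\sqrt\varepsilon$.

(b) Put $d=\min\{\mu-1,n\}$ and $\kappa=1/(3\sqrt n)$. Let $p_1,\dots,p_d$ be the negatives of the first $d$ coordinate vectors, and put $p_{d+1}=-(p_1+\dots+p_d)$. The functions

$$
u_i(x)=\kappa\big(p_i^T(x-y)+\|x-y\|^2\big)-\varepsilon,\qquad i=1,\dots,d+1,
$$

belong to $\mathcal F_1$. Use them as $d+1$ of the constraints of the largest test. Set all other constraints equal to $-1$, and take $f=0$.

Suppose that $u_i(x)\le0$ for all $i$. Summing gives $\|x-y\|^2\le\varepsilon/\kappa$. The individual inequalities give $p_i^T(x-y)\le\varepsilon/\kappa$. Hence $x-y$ lies in

$$
W=[-\varepsilon/\kappa,\ n\varepsilon/\kappa]^d\times\big[-\sqrt{\varepsilon/\kappa},\ \sqrt{\varepsilon/\kappa}\,\big]^{n-d},
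$$

which has volume at most $C\varepsilon^{(n+d)/2}$. Outside $y+W$, the largest test fails and all others pass.

(c) Use the same functions with $d=\min\{m,n\}$. Take $u_1,\dots,u_d$ as constraints, set the others equal to $-1$, and take $f=u_{d+1}$. An $\varepsilon$-solution has $f(x)\le f(y)+\varepsilon=0$, so it lies in $y+W$. □

Theorems 2–4 establish the table in Section 1. For $m\ge1$, part (b) with $\mu=1$ also shows that additional smoothness cannot improve the exponent for error codes. Part (c) shows that no fixed design attains that exponent.

### 5.2 The cost of a certificate on a given problem

The order in Theorem 2 is not an artifact of a few difficult problems. When constraint values are unobserved and $K$ is a sufficiently generous bound, certification has this cost on every smooth problem that has an infeasible point.

**Theorem 5** *Let $f,c_1,\dots,c_m$ be $C^2$ functions, and suppose that $\Omega\ne\Omega_s$. There are positive numbers $K_0,\kappa_0,\varepsilon_0$, depending on the problem, with the following property. For any $\varepsilon\le\varepsilon_0$ and any set $X\subset\Omega_s$ of at most $\kappa_0\varepsilon^{-n/2}$ points, there is a second problem, with functions in $\mathcal F_{K_0}$, such that:*

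a. *the two problems have the same constraint signs on $X$, and the same objective values at the feasible points of $X$;*

b. *the second problem has $\Omega_\varepsilon\neq\emptyset$, and no point of $X$ is an $\varepsilon$-solution of it.*

*Proof* Choose a closed ball $U\subset\Omega_s\setminus\Omega$. Choose a smooth function $0\le\chi\le1$ that is supported in $U$ and equals one on a smaller ball $U'$. If $\kappa_0$ and $\varepsilon_0\le1$ are small enough, then $U'$ contains a closed ball of radius $\sqrt\varepsilon$ that misses $X$. Let $y$ be its center.

Take $\varphi$ as in the preceding proof, and put $\Lambda=2+2\max|f|+\max_\ell\max|c_\ell|$. Define

$$
\tilde f=f-\Lambda\chi,\qquad \tilde c_\ell(x)=\big(1-(1-\varepsilon)\chi(x)\big)c_\ell(x)-\Lambda\varepsilon\,\varphi\big((x-y)/\sqrt\varepsilon\big).
$$

The first and second derivatives of these functions are bounded independently of $\varepsilon$ and $y$, which determines $K_0$. Statement (a) holds by construction. Finally, $\tilde c_\ell(y)\le-\varepsilon$ for all $\ell$, and $\tilde f(y)\le\min f-2$. Together with (a), this gives (b). □

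### 5.3 Comparison with the constant $K$ algorithm

Access to values does not by itself produce the optimal rate. Algorithm 2 of [1] minimizes $p-Ke$ subject to $g-Ke\le0$, where $p$ and $g$ interpolate the objective and the constraint, and $e$ is the uncertainty function of all datapoints.

Take $n=m=K=1$, $f(x)=x$, and $\varepsilon$ small. Let $c$ equal $\varepsilon$ on $[0,\frac12]$ and at $1$, with a smooth dip to $-\varepsilon$ in between. Start from the two endpoints, and use any interpolation that reproduces affine data, such as natural cubic splines.

As long as all datapoints lie in $[0,\frac12]\cup\{1\}$, we have $p(x)=x$ and $g=\varepsilon$. The function $x-e(x)$ is increasing, so the algorithm selects the leftmost point with $e(x)\ge\varepsilon$. Gaps of length at most $2\varepsilon$ contain no such point. On the last gap $[a,1]$, we have $e(x)=(x-a)(1-x)$. The next datapoint therefore lies in $(a,a+2\varepsilon]$ whenever $a\le\frac14$.

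That algorithm thus needs at least $1/(8\varepsilon)$ evaluations to find a feasible point. Algorithm 1 of the present paper finds an $\varepsilon$-solution with $O(\varepsilon^{-1/2})$ evaluations, from feasibility bits and the objective values at feasible points alone.

## 6 Conclusions

For functions with bounded gradients and Hessians, and for fixed $n$ and $m$, the name of one violated constraint permits the same worst-case order of evaluations as the values and derivatives of all the constraints. This order is attained by minimizing an inverse barrier of Delaunay uncertainty functions, one for each code. When constraints are merged into pass/fail tests, each additional constraint in the largest test raises the exponent by $1/2$, until the exponent reaches $n$. This determines, for the smoothness class considered here, the cost of the binary feasibility problem raised in [1].

The results concern evaluation counts. Our constants grow rapidly with $n$ and $m$, and we have neither optimized them nor tested the algorithms numerically. As in [1], choosing a datapoint requires the solution of a nonconvex subproblem.

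Two questions remain open. One is the sharp dependence on the number of codes. The other is the exponent for the intermediate model in which tests contain several constraints but only one failed test is reported. The lower bound of Theorem 4(b) holds in that model, whereas the proof of Theorem 3 uses the outcomes of all the tests.
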